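\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dta}{\mathbb{D}}
\newcommand{\Pop}{\mathbf{P}}
\newcommand{\pop}{\mathcal{X}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Sim}{\mathsf{Sim}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Uncomputable Population Cutoffs at the Exceptional Thresholds of Fluid Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
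\maketitle

\begin{abstract}
Fluid model checking verifies a property of one agent in a large Markov population by replacing the other agents with their mean field limit. For almost all probability thresholds, its verdict is computable and is correct for all sufficiently large populations. We show that no refinement of the method can cover all the remaining thresholds. We construct one mass-action model, with 18 local states and pairwise interactions, for which it is undecidable whether a time-bounded CSL-TA formula with a single probability operator holds in all large populations. The threshold is $1/2$ and equals the fluid probability. The rate constants are built from rationals, $\pi$ and $\ln 2$. For such formulae there is no computable bound on the population size from which the fluid verdict is right, nor on the order of the first non-zero finite-size correction. Nesting them inside a collective property makes the approximation error arbitrarily close to one. Undecidability persists with rational rates, if we allow one nested operator and an irrational threshold.
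\end{abstract}

\section{Introduction}

Epidemics, computer networks and chemical mixtures are commonly modelled as populations of finite-state agents that meet at random. The resulting Continuous Time Markov Chains (CTMC) are too large to explore, but they simplify as the population size $N$ grows. In the limit, each agent follows a small time-inhomogeneous chain, driven by the solution of a differential equation.

Bortolussi, Lanciani and Nenzi \cite{BLN} use this \emph{fluid} limit to check time-bounded formulae of CSL-TA, a logic whose path properties are timed automata. Their Theorems 5.1 and 5.2 give two guarantees for analytic rates. Unless the thresholds of the formula lie in an exceptional set of measure zero, the fluid verdict is computable, and it is the true verdict for all $N$ beyond some cutoff $N_0$. They also improve the approximation by higher-order corrections.

These results suggest a way to remove the exceptional set. When the fluid probability equals the threshold, one could compute finite-size corrections until one of them breaks the tie. A bound on the number of corrections needed would then tell us when to stop. We show that there is no computable bound, and that no other algorithm can do the job.

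\medskip
\noindent\textbf{Related Work.}
Fluid model checking, with its guarantee for almost all thresholds, is due to Bortolussi and Hillston \cite{BH}. Central limit versions for collective properties appear in \cite{BLN,BCKL}. For bounded pairwise interactions and a finite horizon, the law of one trajectory is within $O(1/N)$ of its limit \cite{GM}, and the first correction terms for expectations can be computed \cite{GBT}. None of these results says how many corrections may vanish.

The closest negative result is that of Esparza, Ganty, Leroux and Majumdar \cite{EGLM}: quantitative linear-time model checking of population protocols, over all initial populations, is undecidable. It concerns unbounded time. Likewise, the simulations of register machines in \cite{AAE,SCWB} run for a time that grows with the computation. Their zero tests wait until an agent of a given kind, if there were one, would probably have been met. This is impossible within a fixed horizon, where an agent takes part in a bounded expected number of interactions. To our knowledge, no undecidability result was known for time-bounded properties of one agent under mass action.

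Several of our tools are borrowed. The description of mass action by operators on polynomials goes back to Doi \cite{Doi}, and the embedding of signed weights in a stochastic model to Turakainen \cite{Tur}. Our zero test is the multiplication triple gadget of \cite{CLLLM}, in the multi-counter form given in \cite{CO}, where it is also run from a number and its square. Decision problems for algebraic differential equations were studied in \cite{DL}. Recently, Shevchenko, Liu and Liu \cite{SLL} realised Jacobi theta functions inside polynomial vector fields to prove that global asymptotic stability is undecidable. We use a theta function for a different purpose: to cancel all faulty computations exactly, in bounded time and for every finite $N$.

\medskip
\noindent\textbf{Contributions.}
We build one model $\pop$ with 18 local states, in which all agents start in the same state. Its rate constants involve $\pi$ and $\ln2$. Only the formula varies.
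\begin{itemize}
\item From a two-counter machine we compute a path property with horizon $3$ and fluid probability $1/2$. Its true probability exceeds $1/2$ if the machine halts in $n$ steps and $N\ge 4n^2+10n+2$. In all other cases it is exactly $1/2$. So truth in all large populations is undecidable, as is exactness of the fluid approximation. In the halting case, the first correction has order $N^{-(8n^2+13n)}$ (Theorem \ref{th:main}).
\item For a variant of this property, again at a tie, the fluid verdict is right for every population size but at most one, and that size has no computable bound (Theorem \ref{th:single}).
\item When the formula is nested in a collective property, the approximation returns probability $0$, while the true probability can be arbitrarily close to $1$ for all large $N$ (Theorem \ref{th:collective}).
\item Undecidability also holds for a fixed model with rational rates, for formulae with one nested operator and the threshold $\frac23(1-e^{-3})$ (Theorem \ref{th:rational}).
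\end{itemize}
All these formulae contain an exceptional threshold, so they do not contradict \cite{BLN}. Their fluid verdict is known in advance. What cannot be decided is the behaviour of the finite populations that this verdict is meant to predict.

\medskip
\noindent\textbf{Paper Structure.}
Section \ref{sec:models} fixes models and properties. Section \ref{sec:prog} shows how a property of one agent can run a program on polynomials, and Section \ref{sec:sim} writes a program for each counter machine. Section \ref{sec:ind} treats individual properties, and Section \ref{sec:nested} nested and collective ones. Section \ref{sec:conc} concludes. The proofs are in the appendix.

\section{Population Models and Properties}
\label{sec:models}

In this section, we recall the part of the framework of \cite{BLN,BH} that we need.

\begin{definition}[Pairwise model]
A \emph{pairwise model} has a finite set $S$ of local states, an initial state $s_0$, labelled local transitions, and finitely many rules of two kinds. A \emph{solo rule} lets each agent in a given state take a given local transition at a rate $\kappa$. A \emph{pair rule} lets each ordered pair of distinct agents in given states take two given local transitions together, at a rate $\kappa/N$. The constants $\kappa$ do not depend on $N$. All $N\geq2$ agents start in $s_0$.
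\end{definition}

In terms of the counting variables, the rates are the mass-action polynomials $\kappa X_s$, $\kappa X_sX_{s'}/N$ and $\kappa X_s(X_s-1)/N$. After normalisation they converge uniformly, as required in \cite[Section 3.1]{BH}. We tag agent $1$ and write $Y(t)$ for its state. The \emph{fluid agent} is obtained by replacing the population densities, in the rates of agent $1$, with the solution of the fluid equation.

A \emph{1-global-clock Deterministic Timed Automaton} (1gDTA) $\dta$ reads the local transitions of the tagged agent. An edge may test the label, the time elapsed since the automaton started, and a state formula, evaluated in the source state at the current time. Final states are absorbing, and unspecified edges are self-loops.

Let $p_N(\dta,T\mid s,t_0)$ be the probability that $\dta$, started at time $t_0$, accepts by time $t_0+T$, given $Y(t_0)=s$. Let $p_\infty$ be the same quantity for the fluid agent. The CSL-TA formula $\Pop^{\le T}_{\bowtie p}(\dta)$ holds at $(s,t_0)$ for size $N$ if $p_N(\dta,T\mid s,t_0)\bowtie p$. Its \emph{fluid verdict} uses $p_\infty$ instead. We write $\dta[\Phi]$ when a formula $\Phi$ is nested in the edges of $\dta$. A \emph{collective property} concerns the probability that the fraction of agents accepted by $\dta$ lies in a given interval.

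We reduce from \emph{two-counter machines}. Each non-halting location either increments a counter and jumps, or tests a counter. A test jumps to one location if the counter is zero, and otherwise decrements it and jumps to another. Both counters start at zero, and the initial location is not halting. Halting is undecidable \cite{Min}.

\section{Programming a Population through One Agent}
\label{sec:prog}

In this section, we build models in which the expectations of certain products of observables can be computed exactly. We represent such a product by a monomial, and call its factors \emph{tokens}. Tokens are functions of the state of an agent and take both signs, which allows cancellation.

\subsection{From polynomials to population models}

\begin{definition}[Token system]
A \emph{token system} consists of:
\begin{itemize}
\item a finite set $V$ of variables, including a \emph{waste} variable $w$ and a \emph{fuel} variable $\mu$, and a point $\xi\in\mathbb{Q}^V$ with $\xi_w=1$ and $\xi_\mu=0$;
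\item a linear vector field $R$ and a homogeneous quadratic vector field $Q$, which involve only a set of \emph{oscillator variables} contained in $V\setminus\{w,\mu\}$;
\item a finite set $\Sigma$ of \emph{instructions}, each of which is a \emph{creation} $v^+$ (multiplication by $v\in V$) or a \emph{conversion} (a linear vector field $\sum b_{uv}\,u\partial_v$);
\item a distinguished conversion $J\in\Sigma$ that does not involve $\mu$.
\end{itemize}
\end{definition}

Take a set $S$ of $|V|+1$ states and $s_0\in S$. Let $f_1$ be the constant function $1$ on $S$. Choose a rational basis $(f_v)_{v\in V}$ of the functions on $S$ with sum zero, such that
\begin{equation}\label{eq:basis}
f_w=\frac{|S|\,\one_{s_0}-1}{|S|-1},\qquad f_v(s_0)=\xi_v\quad(v\in V).
\end{equation}
To do so, complete $f_w$ with a basis of the zero-sum functions that vanish at $s_0$, and add $\xi_vf_w$ to the one indexed by $v$.

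We turn the operators into matrices, acting by $(Mf)(s)=\sum_{s'}M(s,s')f(s')$.
\begin{itemize}
\item For a linear field $B=\sum b_{uv}u\partial_v$, let $M_Bf_1=0$ and $M_Bf_v=\sum_ub_{uv}f_u$.
\item For a creation, let $M_{v^+}f_1=f_v$ and $M_{v^+}f_u=0$ for $u\in V$.
\item For $Q=\sum q^v_{uu'}uu'\partial_v$, let $M_Q(f_v\otimes f_\mu)=\sum_{u,u'}q^v_{uu'}f_u\otimes f_{u'}$ for $v\in V$, and let $M_Q$ vanish on all other products of two basis functions.
\end{itemize}
Let $\Gamma$ be an integer larger than the absolute value of every entry of $M_R$, $M_Q$ and $M_\iota$, $\iota\in\Sigma$.

\begin{definition}[Model of a token system]
The model has the following rules.
\begin{enumerate}
\item[(T1)] An agent moves from $s$ to $s'\neq s$ at rate $\Gamma+M_R(s,s')$.
\item[(T2)] An ordered pair moves from $\mathbf s\in S^2$ to $\mathbf s'\neq\mathbf s$ at rate $(\Gamma+M_Q(\mathbf s,\mathbf s'))/N$.
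\item[(T3)] For $\iota\in\Sigma$, $\eta=\pm1$ and $s,s'\in S$, the first agent of an ordered pair takes a self-loop with \emph{instruction label} $(\iota,\eta)$, whatever its state, while the second moves from $s$ to $s'$. The rate is $(\Gamma+\eta M_\iota(s,s'))/(2N)$.
\item[(T4)] In every state, an agent takes self-loops labelled $\mathit{tick}_1,\mathit{tick}_2,\mathit{tick}_3$, each at rate $(\ln4)/3$.
\end{enumerate}
The remaining local transitions carry labels that our automata ignore.
\end{definition}

\subsection{Programs as path properties}

A word $\omega=\iota_1\cdots\iota_\ell\in\Sigma^*$ produces the polynomial $[\omega]=\iota_\ell(\cdots\iota_1(1)\cdots)$. Its \emph{shape} records which positions hold creations and which hold conversions. Let $k(\omega)$ and $c(\omega)$ count the creations and the conversions. A \emph{program} is a regular language $W\subseteq\Sigma^*$ in which every word contains a conversion, and no word has a letter involving an oscillator variable.

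\begin{definition}[Score]\label{def:score}
Fix a program $W$, a time $t_0\ge0$, an integer $\tau\ge1$, and an interval $I\subseteq[t_0,t_0+\tau]$, called the \emph{window}. A trajectory of the tagged agent is \emph{admissible} if
\begin{enumerate}
\item each of its instruction labels in $(t_0,t_0+\tau]$ occurs in $I$ and has instruction $J$, and
\item its instructions in $(t_0+\tau,t_0+\tau+1]$, read from last to first, spell a word of $W$.
\end{enumerate}
The \emph{score} $\sigma$ is the product of the signs $\eta$ of all these labels if the trajectory is admissible, and $0$ otherwise.
\end{definition}

Until Section \ref{sec:rational} we take $\tau=1$ and $I=[t_0,t_0+1]$. A 1gDTA with clock constants $1$ and $2$ can then compute $\sigma$, by storing a sign and running a deterministic automaton for the reversal of $W$. Let $\dta_W$ do so, and then wait for the first tick after clock value $2$. If this is $\mathit{tick}_i$, it accepts when $i\le2+\sigma$ and rejects for good otherwise. Ticks are independent of everything else, and a unit interval contains one with probability $3/4$. Hence
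\begin{equation}\label{eq:accept}
p_N(\dta_W,3\mid s_0,t_0)=\tfrac12+\tfrac14\,\bbE[\sigma\mid Y(t_0)=s_0].
\end{equation}

To evaluate this expectation, introduce a parameter $\lambda$ and let $z(t)\in\mathbb{R}^V$ solve
\begin{equation}\label{eq:ode}
\dot z=R(z)+\lambda Q(z)+N^{-1}\one_I(t)J(z),\qquad z(0)=\xi .
\end{equation}
The equation is linear when $\lambda=0$, so $z(t)$ is analytic in $\lambda$ near $0$ on any bounded time interval. Write $[\lambda^m]$ for the coefficient of $\lambda^m$. Define a linear functional on polynomials by
\[
\langle\mu^mg\rangle_N=m!\,N^{-m}\,[\lambda^m]\,g\big(z(t_0+\tau)\big)\qquad\text{for $g$ free of $\mu$.}
\]

\begin{proposition}\label{prop:score}
There are weights $\alpha_N(\omega)\ge0$, independent of $I$ and depending on $\omega$ only through its shape, such that
\[
\bbE[\sigma\mid Y(t_0)=s_0]=\sum_{\omega\in W}\alpha_N(\omega)\,\langle[\omega]\rangle_N ,
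\]
with absolute convergence. Moreover:
\begin{enumerate}
\item[(a)] $\alpha_N(\omega)>0$ if and only if $N>k(\omega)$;
\item[(b)] $N^{c(\omega)}\alpha_N(\omega)$ has a finite positive limit as $N\to\infty$;
\item[(c)] if $t_0=0$, $\tau=1$ and $N>k(\omega)+1$, then $\alpha_N(\omega v^+)\ge e^{-2C}\alpha_N(\omega B)$ for every creation $v^+$ and conversion $B$, where $C=\Gamma|S|(1+2|S|+|\Sigma|)$.
\end{enumerate}
\end{proposition}

Thus the number of fuel tokens selects a Taylor coefficient of the solution of \eqref{eq:ode}. The fluid agent sees nothing of this.

\begin{proposition}\label{prop:fluid}
If the population densities in the rates of the tagged agent are replaced by deterministic functions of time, the expected score is $0$. In particular, $p_\infty(\dta_W,3\mid s_0,t_0)=1/2$.
\end{proposition}

\section{Simulating Counter Machines}
\label{sec:sim}

In this section, we fix the token system and write the programs. Exponents of variables serve as counters. Conversions can increment and decrement them, but cannot test them for zero. Our programs guess a number $j$ and simulate the machine while creating fuel. A faithful simulation creates $j^2$ fuel tokens, and every other one creates fewer. We therefore need a polynomial whose Taylor coefficients along \eqref{eq:ode} vanish below order $j^2$.

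The model $\pop$ uses 17 variables, and so has 18 states:
\begin{center}
\begin{tabular}{lll}
\hline
Role & Variables & Values in $\xi$\\
\hline
waste, fuel & $w,\mu$ & $1,0$\\
counters & $x_0,x_1,x_2,x_3,r$ & $1,1,1,1,1$\\
theta series & $\theta,\Lambda,F,G,H$ & $1,0,0,0,0$\\
oscillator & $y_1,y_2,y_3,y_4,y_5$ & $1,0,1,1,1$\\
\hline
\end{tabular}
\end{center}
Its vector fields are
\begin{align*}
R&=2\pi\,(y_1\partial_{y_2}-y_2\partial_{y_1}),\\
Q&=\pi y_2\big(y_1\partial_{y_1}+y_2\partial_{y_2}+\tfrac12y_3\partial_{y_3}-\tfrac12y_4\partial_{y_4}-y_5\partial_{y_5}\big),\\
J&=2(w-y_5)\partial_\Lambda+y_3\partial_F+y_4\partial_G+w\partial_H .
\end{align*}
The set $\Sigma$ consists of $J$, all creations, and all conversions $b\,u\partial_v$ with $u,v\in V$ and $b\in\{\pm1,\pm\frac12,\pm\frac14\}$.

\medskip
\noindent\textbf{First step: elliptic integrals.}
Let $\Delta(t)=1-\lambda\sin^2\pi t$. Differentiation shows that the oscillator part of the solution of \eqref{eq:ode} is
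\[
y_1=\frac{\cos2\pi t}{\Delta},\quad y_2=\frac{\sin2\pi t}{\Delta},\quad y_3=\Delta^{-1/2},\quad y_4=\Delta^{1/2},\quad y_5=\Delta ,
\]
since $\dot\Delta/\Delta=-\pi\lambda y_2$. The window is one full period of $\Delta$. At its end,
\begin{equation}\label{eq:periods}
(\Lambda,F,G,H)=N^{-1}\big(\lambda,\bar K(\lambda),\bar E(\lambda),1\big),
\end{equation}
where $\bar K=\int_0^1\Delta^{-1/2}dt$ and $\bar E=\int_0^1\Delta^{1/2}dt$. These are the complete elliptic integrals with squared modulus $\lambda$, multiplied by $2/\pi$. The coordinates $w,\theta,r,x_0,\dots,x_3$ stay equal to $1$.

\medskip
\noindent\textbf{Second step: a zero of order $j^2$.}
Consider the derivation
\begin{align*}
\mathcal D={}&\Lambda(H-\Lambda)F^2\,\partial_\Lambda+\tfrac12F^2(GH-FH+\Lambda F)\,\partial_F\\
&+\tfrac12(H-\Lambda)F^2(G-F)\,\partial_G+\tfrac14F(GH-FH+\Lambda F)\,\theta\partial_\theta ,
\end{align*}
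and define $P_0=1$ and $\theta P_{j+1}=(\mathcal D-j^2H^3)(\theta P_j)$. Then $P_j$ is a homogeneous polynomial of degree $3j$ in $\Lambda,F,G,H$. Each step of this recursion deletes the lowest remaining term of Jacobi's series $\sum_iq^{i^2}$, which gives the following.

\begin{proposition}\label{prop:theta}
$P_j\big(\lambda,\bar K(\lambda),\bar E(\lambda),1\big)=(2j)!\,16^{-j^2}\lambda^{j^2}+O(\lambda^{j^2+1})$.
\end{proposition}

A program can run this recursion. Expand $\mathcal D$ into its twelve terms. Write each, in one fixed way, as $b\,v_1v_2v_3\,v_0\partial_v$ with $v_1,v_2,v_3\in\{\Lambda,F,G,H\}$. Let $\Round$ consist of the twelve corresponding words
\[
(\theta\partial_\theta)(b\,v_0\partial_v)\,v_1^+v_2^+v_3^+\,x_3^+r^+
\]
and the word $(x_3\partial_{x_3})(-x_3\partial_{x_3})\,H^+H^+H^+\,x_3^+r^+$. The letter $\theta\partial_\theta$ acts as the identity here, and serves to give all thirteen words the same shape. By induction on $j$,
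\begin{equation}\label{eq:rounds}
\sum_{\omega\in\theta^+\Round^j}[\omega]=\theta P_j\,x_3^j\,r^j .
\end{equation}

\medskip
\noindent\textbf{Third step: zero tests.}
The exponents of $x_1$ and $x_2$ are the counters of the machine. The exponent of $x_3$ is a reserve, that of $x_0$ is a dummy counter meant to stay at zero, and that of $r$ limits the number of tests. Write $\{u\to v\}$ for the language $\big((v\partial_u)\,\mu^+\big)^*$. It moves any number of tokens from $u$ to $v$, creating one fuel token per move. For $i\in\{0,1,2\}$, let $u_0=x_i$ and let $u_1,u_2,u_3$ list the other variables among $x_0,\dots,x_3$. Following \cite{CLLLM,CO}, put
\[
\Test_i=(w\partial_r)^2\,\{u_1\to u_0\}\{u_2\to u_1\}\{u_3\to u_2\}\,\{u_2\to u_3\}\{u_1\to u_2\}\{u_0\to u_1\}.
\]

\medskip
\noindent\textbf{Fourth step: the program.}
Given a machine $\mach$, label the edges of its control graph with languages:
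\begin{itemize}
\item an increment of counter $i$ with $(x_i\partial_{x_3})\Test_0$;
\item a decrement of counter $i$ with $(x_3\partial_{x_i})\Test_0$;
\item the zero branch of a test of counter $i$ with $(\theta\partial_\theta)\Test_i$.
\end{itemize}
Let $\Sim_\mach$ be the regular language read along the paths from the initial location to a halting one. The program of $\mach$ is
\[
W_\mach=\theta^+\,\Round^*\,\Sim_\mach .
\]

\begin{proposition}\label{prop:sim}
Let $j\ge0$, and let $\upsilon\in\Sim_\mach$ contain $m$ creations. Then $\upsilon$ maps $\theta P_jx_3^jr^j$ to $A\,\theta P_j\,\mu^m$ times a monomial in $x_0,\dots,x_3,r,w$, for an integer $A\ge0$. If $A>0$, then $m\le j^2$. A pair $(j,\upsilon)$ with $A>0$ and $m=j^2$ exists if and only if $\mach$ halts. If $\mach$ halts after exactly $n$ steps, this pair is unique, $j=2n$, and $c(\upsilon)=j^2+3n$.
\end{proposition}

\begin{example}\label{ex:one}
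Let $\mach$ increment its first counter and halt. Take $j=2$. After the increment, the exponents of $x_0,\dots,x_3$ are $(0,1,0,1)$. The test can make at most two moves in each direction, so $m\le4$. Since $P_2$ vanishes to order $4$, only the word with $m=4$ contributes. For $j>2$ we have $m\le2j<j^2$, and for $j<2$ there are too few tokens $r$.
\end{example}

\section{Model Checking Properties of Individual Agents}
\label{sec:ind}

We now combine the two constructions. Write $\dta_\mach$ for $\dta_{W_\mach}$, which is computable from $\mach$, and let
\[
N_n=4n^2+10n+2 .
\]

\begin{theorem}\label{th:main}
In the model $\pop$, fix $t_0\ge0$ and write $p_N=p_N(\dta_\mach,3\mid s_0,t_0)$. Then $p_\infty=1/2$, and:
\begin{enumerate}
\item if $\mach$ does not halt, then $p_N=1/2$ for all $N$;
\item if $\mach$ halts after exactly $n$ steps, then $p_N=1/2$ for $N<N_n$ and $p_N>1/2$ for $N\ge N_n$. Moreover, $N^{8n^2+13n}(p_N-1/2)$ has a finite positive limit.
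\end{enumerate}
\end{theorem}

For the one-step machine of Example \ref{ex:one}, the fluid value is already exact up to $15$ agents, and the first twenty corrections in powers of $1/N$ vanish.

\begin{corollary}
For the fixed model $\pop$, given a 1gDTA $\dta$ with clock constants $1,2$ and no nested formulae, it is undecidable
\begin{enumerate}
\item whether $\Pop^{\le3}_{>1/2}(\dta)$ holds at $(s_0,0)$ for all sufficiently large $N$;
\item whether $p_N(\dta,3\mid s_0,0)=p_\infty(\dta,3\mid s_0,0)$ for all $N$.
\end{enumerate}
Among the automata whose approximation error is $\Theta(N^{-h})$ for some integer $h$, no computable function of $\dta$ bounds $h$.
\end{corollary}

The first two claims are immediate from Theorem \ref{th:main}. For the last, a bound on $h$ would bound the halting time of $\mach$.

\begin{remark}
The corrections for individual agents in \cite[Section 5.4]{BLN} replace the rates of the tagged agent by estimates of their expectations. In a pairwise model these rates are affine in the densities. By Proposition \ref{prop:fluid}, that method returns $1/2$ on $\dta_\mach$, even if it is given the exact moments. An asymptotic expansion of $p_N$ itself does detect halting, but only at order $8n^2+13n$.
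\end{remark}

One might still hope for a computable cutoff under the promise that the fluid verdict is eventually right. This fails too.

\begin{theorem}\label{th:single}
From $\mach$ one can compute a 1gDTA $\dta'_\mach$ with the following property. In the model $\pop$, the formula $\Pop^{\le3}_{\ge1/2}(\dta'_\mach)$ has fluid verdict true at $(s_0,0)$. If $\mach$ does not halt, it holds there for all $N$. If $\mach$ halts after exactly $n$ steps, it holds there if and only if $N\neq N_n$.
\end{theorem}

\section{Model Checking Nested and Collective Properties}
\label{sec:nested}

In this section, we use nesting for two purposes: to amplify the error, and to remove the irrational rates.

\subsection{Collective properties}

The error in Theorem \ref{th:main} is tiny, but it changes the truth value of $\Phi_\mach=\Pop^{\le3}_{>1/2}(\dta_\mach)$ in $s_0$ at all times. Let $\dta^*[\Phi_\mach]$ accept as soon as the agent ticks while it is in $s_0$ and $\Phi_\mach$ holds. The fluid verdict on $\Phi_\mach$ in $s_0$ is always false. So a method that resolves subformulae by their fluid verdict, as in \cite{BLN}, finds that no agent is ever accepted.

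\begin{theorem}\label{th:collective}
For every $\delta\in(0,1)$ there is a horizon $T$ such that the following holds in $\pop$, for all $\mach$ and $N$. Start $\dta^*[\Phi_\mach]$ on every agent at time $0$. If $\mach$ halts after exactly $n$ steps and $N\ge N_n$, then with probability at least $1-\delta$ a fraction at least $1-\delta$ of the agents is accepted by time $T$. Otherwise, no agent is accepted.
\end{theorem}

Take $\delta=1/4$ and consider the probability that at least half of the agents are accepted. For large $N$ it is either $0$ or at least $3/4$. Hence no algorithm approximates its upper limit, or its lower limit, within an additive error of $1/3$.

\subsection{Rational rates}
\label{sec:rational}

The constant $\pi$ serves only to make the window a full period, and $\ln 4$ only to make the threshold rational. A nested formula can measure out the period instead.

Let $\pop'$ be obtained from $\pop$ as follows. Replace $\pi$ by $1$ in $R$ and $Q$, and give each tick rate $1$. Add oscillator variables $y_6,y_7$, with values $1,0$ in $\xi$, and add $y_6\partial_{y_7}-y_7\partial_{y_6}$ to $R$. Define $\Sigma$ as before, over the enlarged set of variables. The model $\pop'$ has 20 states and rational rate constants.

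\begin{theorem}\label{th:rational}
Let $p=\frac23(1-e^{-3})$. There is a fixed formula $\Phi_0=\Pop^{\le2}_{>p}(\dta_0)$ without nesting, and for each $\mach$ one can compute a formula $\Psi_\mach=\Pop^{\le10}_{>p}(\dta''_\mach[\Phi_0])$ with integer clock constants, such that the following holds in $\pop'$ at $(s_0,0)$. The fluid verdict on $\Psi_\mach$ is false, and $\Psi_\mach$ holds for size $N$ if and only if $\mach$ halts after some number $n$ of steps with $N_n\le N$.
\end{theorem}

\section{Conclusion}
\label{sec:conc}

We have shown that the restriction to almost all thresholds in fluid model checking cannot be removed, if the verdict is to describe large finite populations. At a tie, a time-bounded property of one agent in a fixed pairwise model can encode the halting problem. Neither the cutoff nor the order of the decisive correction then has a computable bound, and nesting makes the discrepancy visible at the collective level.

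Both of our constructions use a fixed irrational number, in the rates or in the threshold. We do not know whether truth in all large populations is decidable for pairwise models when all the data are rational. We have also left open whether the fluid verdict itself is decidable at every threshold for such models.

\begin{thebibliography}{99}
\bibitem{BLN} L. Bortolussi, R. Lanciani, L. Nenzi, Model checking Markov population models by stochastic approximations, arXiv:1711.03826, 2017.
\bibitem{BH} L. Bortolussi, J. Hillston, Fluid model checking, arXiv:1203.0920, 2012.
\bibitem{BCKL} L. Bortolussi, L. Cardelli, M. Kwiatkowska, L. Laurenti, Central limit model checking, arXiv:1804.08744, 2018.
\bibitem{GM} C. Graham, S. M\'el\'eard, Stochastic particle approximations for generalized Boltzmann models and convergence estimates, Ann. Probab. 25 (1997).
\bibitem{GBT} N. Gast, L. Bortolussi, M. Tribastone, Size expansions of mean field approximation: transient and steady-state analysis, Perform. Eval. 129 (2019).
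\bibitem{EGLM} J. Esparza, P. Ganty, J. Leroux, R. Majumdar, Model checking population protocols, FSTTCS 2016, LIPIcs 65, 27:1--27:14.
\bibitem{AAE} D. Angluin, J. Aspnes, D. Eisenstat, Fast computation by population protocols with a leader, Distrib. Comput. 21 (2008).
\bibitem{SCWB} D. Soloveichik, M. Cook, E. Winfree, J. Bruck, Computation with finite stochastic chemical reaction networks, Nat. Comput. 7 (2008).
\bibitem{Doi} M. Doi, Second quantization representation for classical many-particle system, J. Phys. A 9 (1976).
\bibitem{Tur} P. Turakainen, Generalized automata and stochastic languages, Proc. Amer. Math. Soc. 21 (1969).
\bibitem{CLLLM} W. Czerwi\'nski, S. Lasota, R. Lazi\'c, J. Leroux, F. Mazowiecki, The reachability problem for Petri nets is not elementary, J. ACM 68 (2021).
\bibitem{CO} W. Czerwi\'nski, {\L}. Orlikowski, Lower bounds for the reachability problem in fixed dimensional VASSes, arXiv:2203.04243, 2022.
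\bibitem{DL} J. Denef, L. Lipshitz, Decision problems for differential equations, J. Symbolic Logic 54 (1989).
\bibitem{SLL} I. O. Shevchenko, J. Liu, X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434, 2026.
\bibitem{Min} M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
\bibitem{BB} J. M. Borwein, P. B. Borwein, Pi and the AGM, Wiley, 1987.
\end{thebibliography}

\appendix
\section{Proofs}

This appendix proves the results in the order in which they were stated.

\bigskip
\noindent\textbf{Proposition \ref{prop:score}} (the expected score).

\begin{proof}
\emph{A basis.} For $\mathbf v\in(V\cup\{1\})^N$, let $f_{\mathbf v}(s_1,\dots,s_N)=\prod_if_{v_i}(s_i)$. These functions form a basis of the functions on $S^N$. Let $\mathcal V_k$ be spanned by those with exactly $k$ entries $v_i\ne1$, and $\mathcal V_k^\circ$ by those that also have $v_1=1$. Define a linear map $\Pi$ into the polynomials by $\Pi f_{\mathbf v}=\prod_iv_i$. By \eqref{eq:basis},
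\[
\varphi(s_0,\dots,s_0)=(\Pi\varphi)(\xi)\quad\text{for every }\varphi .
\]

\emph{The generator.} Let $U_i$ average uniformly over the state of agent $i$. It fixes $f_{\mathbf v}$ if $v_i=1$ and annihilates it otherwise. Superscripts indicate the agents on which a matrix acts. The matrices $M_R$ and $M_Q$ have zero row sums, and $M_\iota$ cancels when (T3) is summed over $\eta$. So the generator of the chain on $S^N$ is
\begin{align*}
L={}&\sum_i\big(M_R^{(i)}+\Gamma|S|(U_i-\Id)\big)\\
&+\frac1N\sum_{i\ne i'}\Big(M_Q^{(i,i')}+\Gamma|S|^2(U_iU_{i'}-\Id)+\Gamma|S||\Sigma|(U_{i'}-\Id)\Big).
\end{align*}
Exactly $k(2N-k-1)$ ordered pairs meet a given set of $k$ agents. Put $\mathcal L=R+N^{-1}Q\partial_\mu$, an operator that preserves total degree. Then $L$ preserves $\mathcal V_k$, and the Leibniz rule gives $\Pi L=(\mathcal L-d_k)\Pi$ on $\mathcal V_k$, where
\[
d_k=\Gamma|S|\,k\Big(1+|S|\frac{2N-k-1}N+|\Sigma|\frac{N-1}N\Big).
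\]
The chain killed at the first instruction label of agent $1$ has generator $L^\circ=L-N^{-1}\Gamma|S||\Sigma|\sum_{i\ge2}U_i$. It preserves $\mathcal V_k^\circ$, and there $\Pi L^\circ=(\mathcal L-d_k^\circ)\Pi$, with
\[
d_k^\circ=d_k+\Gamma|S||\Sigma|(N-1-k)/N .
\]
For fixed $k$, both $d_k$ and $d_k^\circ$ converge as $N\to\infty$. Also $d^\circ_{k+1}-d^\circ_k\le C$.

\emph{Signed jumps.} The jump kernel of the label $(\iota,+1)$ of agent $1$, minus that of $(\iota,-1)$, is $Z_\iota=N^{-1}\sum_{i\ge2}M_\iota^{(i)}$. For a conversion $B$, the operator $Z_B$ preserves $\mathcal V_k^\circ$, while $Z_{v^+}$ maps it into $\mathcal V_{k+1}^\circ$. On $\mathcal V_k^\circ$,
\[
\Pi Z_B=\frac1N\,B\,\Pi,\qquad \Pi Z_{v^+}=\frac{N-1-k}N\,v\,\Pi .
\]

Let $I$ have endpoints $t_1\le t_2$. Decompose the admissible trajectories according to the word $\omega=\iota_1\cdots\iota_\ell$ that they spell and the times of their instruction labels. As a function of the configuration at time $t_0$, the contribution of $\omega$ to the expected score is
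\[
\varphi_\omega=e^{(t_1-t_0)L^\circ}e^{(t_2-t_1)(L^\circ+Z_J)}e^{(t_0+\tau-t_2)L^\circ}
\int e^{a_\ell L^\circ}Z_{\iota_\ell}\cdots e^{a_1L^\circ}Z_{\iota_1}e^{a_0L^\circ}1\,da .
\]
The integral is over $a_0,\dots,a_\ell\ge0$ with sum $1$, and the middle exponential sums over any number of labels $J$. Distinct words correspond to disjoint events, so $\sum_\omega|\varphi_\omega|\le1$. This gives absolute convergence.

Let $k=k(\omega)$ and $k_i=k(\iota_1\cdots\iota_i)$. The polynomials produced by the prefixes of $\omega$ contain no oscillator variable, so $\mathcal L$ annihilates them. Hence $\varphi_\omega\in\mathcal V_k^\circ$ and $\Pi\varphi_\omega=\beta_N(\omega)\,\mathcal E[\omega]$, where
\begin{align*}
\mathcal E&=e^{(t_1-t_0)\mathcal L}\,e^{(t_2-t_1)(\mathcal L+J/N)}\,e^{(t_0+\tau-t_2)\mathcal L},\\
\beta_N(\omega)&=N^{-c(\omega)}\prod_{i=1}^{k}\frac{N-i}N\cdot e^{-\tau d_k^\circ}\int\exp\Big(-\sum_{i=0}^\ell a_id^\circ_{k_i}\Big)da .
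\end{align*}
If $k\ge N$, then $\varphi_\omega=0$ and we set $\alpha_N(\omega)=0$. Assume now that $k<N$.

\emph{Conditioning.} Put $\nu=1/|S|$, so that $\one_{s_0}=\nu+(1-\nu)f_w$. Multiplication by $w$ commutes with $\mathcal L$, and $\xi_w=1$. For $\varphi\in\mathcal V_k^\circ$, evaluated on the configuration at time $t_0$, we therefore get
\[
\bbE\big[\one_{s_0}(Y(t_0))\,\varphi\big]=\rho_k\,(e^{t_0\mathcal L}\Pi\varphi)(\xi),\qquad
\rho_k=\nu e^{-t_0d_k}+(1-\nu)e^{-t_0d_{k+1}} .
\]
In particular, $\rho_0$ is the probability that $Y(t_0)=s_0$. Set $\alpha_N(\omega)=\beta_N(\omega)\rho_k/\rho_0$. The contribution of $\omega$ to the conditional expectation is then $\alpha_N(\omega)\,(e^{t_0\mathcal L}\mathcal E[\omega])(\xi)$.

Claims (a) and (b) can be read off the formula for $\beta_N$. In (c), all $\rho_k$ equal $1$. The last letter contributes $(N-1-k)/N\ge1/N$ to $\beta_N(\omega v^+)$ and $1/N$ to $\beta_N(\omega B)$. The only other difference is that $d^\circ_{k+1}$ replaces $d^\circ_k$ for a time at most $2$. This proves (c).

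\emph{Fuel.} It remains to show that $(e^{t_0\mathcal L}\mathcal E(\mu^mg))(\xi)=\langle\mu^mg\rangle_N$ for $g$ free of $\mu$. The left side is $g_0(\xi)$, where the polynomials $g_t$ solve
\[
\partial_tg_t=-\big(\mathcal L+N^{-1}\one_I(t)J\big)g_t,\qquad g_{t_0+\tau}=\mu^mg .
\]
Write $g_t=\sum_{i=0}^m\mu^ig_{t,i}$ with $g_{t,i}$ free of $\mu$, and put $g_{t,m+1}=0$. Along \eqref{eq:ode}, the terms in $R$ and $J$ cancel, leaving
\[
\frac d{dt}\,g_{t,i}(z(t))=\lambda\,(Qg_{t,i})(z(t))-\frac{i+1}N\,(Qg_{t,i+1})(z(t)).
\]
Consequently the derivative of $\sum_{i=0}^mi!\,N^{-i}[\lambda^i]\,g_{t,i}(z(t))$ telescopes to zero. At $t=t_0+\tau$ this sum is $\langle\mu^mg\rangle_N$. At $t=0$ it is $g_{0,0}(\xi)$, because $z(0)$ does not depend on $\lambda$. Finally, $g_{0,0}(\xi)=g_0(\xi)$ because $\xi_\mu=0$.
\end{proof}

\noindent\textbf{Proposition \ref{prop:fluid}} (deterministic densities).

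\begin{proof}
A partner in state $s$ contributes to the rate of the label $(\iota,\eta)$ in proportion to $\sum_{s'}(\Gamma+\eta M_\iota(s,s'))$. If $\iota$ is a conversion, $M_\iota$ has zero row sums, so this does not depend on $\eta$. Both labels are self-loops, and with deterministic densities they have no effect on the future of the agent.

Condition on the trajectory with the signs of the conversions erased. This determines admissibility, and the erased signs are independent fair coins. An admissible trajectory contains a conversion, so its score has conditional mean zero.
\end{proof}

\noindent\textbf{Proposition \ref{prop:theta}} (the order of vanishing of $P_j$).

\begin{proof}
Let $\vartheta(q)=\sum_{i\in\mathbb Z}q^{i^2}$, and let $\lambda(q)=16q+O(q^2)$ be the squared elliptic modulus with nome $q$, which is analytic near $0$. We use the classical identities \cite[Chapters 1 and 2]{BB}
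\[
\vartheta^2=\bar K,\qquad q\frac{d\lambda}{dq}=\lambda(1-\lambda)\bar K^2,\qquad
\frac{d\bar K}{d\lambda}=\frac{\bar E-(1-\lambda)\bar K}{2\lambda(1-\lambda)},\qquad
\frac{d\bar E}{d\lambda}=\frac{\bar E-\bar K}{2\lambda}.
\]
With $D=q\,d/dq$, they give
\[
D\bar K=\tfrac12\bar K^2(\bar E-\bar K+\lambda\bar K),\qquad
D\bar E=\tfrac12(1-\lambda)\bar K^2(\bar E-\bar K),
\]
and $D\vartheta=\tfrac14\bar K(\bar E-\bar K+\lambda\bar K)\vartheta$. So the substitution $(\Lambda,F,G,H,\theta)=(\lambda,\bar K,\bar E,1,\vartheta)$ turns $\mathcal D$ into $D$. Hence
\[
\vartheta\cdot P_j(\lambda,\bar K,\bar E,1)=\prod_{l=0}^{j-1}(D-l^2)\,\vartheta=\sum_{i\in\mathbb Z}\ \prod_{l=0}^{j-1}(i^2-l^2)\,q^{i^2}.
\]
The terms with $|i|<j$ vanish. For $j\ge1$, the terms $i=\pm j$ have total coefficient $2\prod_{l<j}(j-l)(j+l)=(2j)!$. The claim follows from $\vartheta=1+O(q)$ and $q=\lambda/16+O(\lambda^2)$. The case $j=0$ is trivial.
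\end{proof}

\noindent\textbf{Proposition \ref{prop:sim}} (correctness of the simulation).

\begin{proof}
No letter of $\upsilon$ involves $\Lambda,F,G,H$, and $\theta\partial_\theta$ acts as the identity. Every other conversion $v\partial_u$ multiplies by the exponent of $u$ and moves one unit from $u$ to $v$. This gives the stated form, with $A>0$ exactly when no unit is ever taken from an exponent equal to zero. Assume $A>0$. The exponents of $x_0,\dots,x_3$ then always sum to $j$.

Consider one test. Let $e_0,\dots,e_3$ be the exponents of $u_0,\dots,u_3$ at its start, and $e'_0,\dots,e'_3$ those after the third loop. The first three loops make at most $e_1$, $e_2$ and $e_3$ moves. The last three make at most $e'_2$, $e'_1$ and $e'_0$. So the test creates at most $2j-e_0-e'_3$ fuel tokens. If it creates $2j$, then $e_0=0$ and every loop is maximal. Conversely, if $e_0=0$ and every loop is maximal, the exponents change as
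\[
(0,e_1,e_2,e_3)\to(e_1,e_2,e_3,0)\to(0,e_1,e_2,e_3),
\]
and $2j$ fuel tokens are created. Call such a test \emph{exact}.

Parse $\upsilon$ along a path with $n\ge1$ edges. Each edge removes two tokens $r$, so $2n\le j$ and $m\le2jn\le j^2$. If $m=j^2$, then $j=2n$ and all tests are exact. Exact tests restore the exponents, and they ensure that zero branches are taken only at zero. Decrements are taken only at positive values, since $A>0$. So the path is the run of $\mach$, which halts after $n$ steps. This run determines $j$ and the length of every loop, and hence $\upsilon$.

Conversely, let $\mach$ halt after $n$ steps and take $j=2n$. The run makes at most $n$ increments, so the reserve $x_3$ never runs out. Following the run with exact tests gives $A>0$ and $m=j^2$. Each edge has three conversions outside its loops, so $c(\upsilon)=j^2+3n$.
\end{proof}

\noindent\textbf{Theorem \ref{th:main}} (the acceptance probability of $\dta_\mach$).

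\begin{proof}
Proposition \ref{prop:fluid} gives $p_\infty=1/2$. Every word of $W_\mach$ lies in exactly one set $\theta^+\Round^j\upsilon$ with $\upsilon\in\Sim_\mach$, since $j$ is its number of letters $r^+$. The words in one such set have the same shape, and so the same weight $\alpha_N(j,\upsilon)$. By \eqref{eq:rounds}, Proposition \ref{prop:sim}, \eqref{eq:periods} and the homogeneity of $P_j$, their total contribution to the sum in Proposition \ref{prop:score} is
\begin{equation}\label{eq:group}
\alpha_N(j,\upsilon)\;A\;m!\;N^{-m-3j}\;[\lambda^m]\,P_j(\lambda,\bar K,\bar E,1).
\end{equation}
This vanishes if $m>j^2$, because then $A=0$. It vanishes if $m<j^2$, by Proposition \ref{prop:theta}. So if $\mach$ does not halt, all contributions vanish, and \eqref{eq:accept} gives $p_N=1/2$.

If $\mach$ halts after $n$ steps, only the pair of Proposition \ref{prop:sim} remains. It has $j=2n$, $m=4n^2$, $A>0$ and a positive Taylor coefficient. Its words have
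\[
k=1+5j+j^2=N_n-1,\qquad c=2j+j^2+3n=4n^2+7n .
\]
By Proposition \ref{prop:score}(a), the quantity \eqref{eq:group} is positive for $N\ge N_n$ and zero otherwise. By (b), it is asymptotic to a positive constant times $N^{-h}$, where $h=c+m+3j=8n^2+13n$.
\end{proof}

\noindent\textbf{Theorem \ref{th:single}} (a single exceptional size).

\begin{proof}
Let $\dta'_\mach=\dta_{W'}$, where
\[
W'=W_\mach\cdot\big\{(\tfrac14\theta\partial_\theta)^{2C}(-\theta\partial_\theta),\ \ (\theta\partial_\theta)^{2C}w^+\big\}
\]
and $C$ is the integer of Proposition \ref{prop:score}. The fluid probability is $1/2$. The two suffixes have equal length, so the words of $W'$ factor uniquely. The suffixes multiply the polynomial by $-4^{-2C}$ and by $w$, and the factor $w$ does not change $\langle\cdot\rangle_N$.

Group the words as in the previous proof. If $\mach$ does not halt, the expected score is zero. Otherwise it is a positive multiple of $\alpha^+-4^{-2C}\alpha^-$, where $\alpha^-$ and $\alpha^+$ are the weights of the surviving words with the first and the second suffix. These words have $N_n-1$ and $N_n$ creations, respectively. For $N<N_n$ both weights vanish. For $N=N_n$ we have $\alpha^+=0<\alpha^-$. For $N>N_n$, Proposition \ref{prop:score}(c) gives $\alpha^+\ge e^{-2C}\alpha^->4^{-2C}\alpha^-$. So the expected score is negative exactly when $N=N_n$.
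\end{proof}

\noindent\textbf{Theorem \ref{th:collective}} (the collective gap).

\begin{proof}
By Theorem \ref{th:main}, $\Phi_\mach$ holds in $s_0$ at all times if $\mach$ halts and $N\ge N_n$. Otherwise it holds in $s_0$ at no time, and no agent is accepted.

In the first case, an agent is accepted at its first tick in $s_0$. By (T1), its rate of moving to $s_0$ from any other state has a positive lower bound. Its total rate of changing state has a finite upper bound. Both bounds are uniform in $N$ and in the configuration, and ticks have a constant rate. So there is $\varepsilon>0$, depending only on $\pop$, such that the agent ticks in $s_0$ during any unit interval with probability at least $\varepsilon$, whatever the past. Choose an integer $T$ with $(1-\varepsilon)^T\le\delta^2$. The expected fraction of agents not accepted by time $T$ is at most $\delta^2$, and Markov's inequality completes the proof.
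\end{proof}

\noindent\textbf{Theorem \ref{th:rational}} (rational rates).

\begin{proof}
Ticks now have rate $1$. If an automaton turns a score $\sigma$ into a decision as $\dta_W$ does, its acceptance probability is $(1-e^{-3})(2+\bbE\sigma)/3$. This exceeds $p$ exactly when $\bbE\sigma>0$.

\emph{The subformula.} Let $\dta_0$ use the score $\sigma_0=\eta$ if the only instruction label in its first time unit is $(y_6^+,\eta)$, and $\sigma_0=0$ otherwise. It decides at the first tick of its second time unit. We use the notation of the proof of Proposition \ref{prop:score}. Given the configuration at the starting time $t>0$, the expected score is a function $\varphi\in\mathcal V_1^\circ$ with
\[
\psi:=\Pi\varphi=\frac{N-1}N\int_0^1e^{-ad_1^\circ-(1-a)d_0^\circ}\,e^{aR}y_6\,da .
\]
This is a linear form in $y_6,y_7$. For a state $s$, write $\one_s=\nu+\sum_vb_vf_v$ and put $\psi_s=\sum_vb_vv$. The span of the products of a linear form with $y_6$ or $y_7$ is preserved by $R$ and annihilated by $Q\partial_\mu$. Therefore
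\[
\bbE\big[\one_s(Y(t))\,\sigma_0\big]=\Big(\nu e^{-td_1}+e^{-td_2}(e^{tR}\psi_s)(\xi)\Big)\cdot(e^{tR}\psi)(\xi).
\]
The first factor equals $e^{-td_1}(e^{tB}\one_s)(s_0)$, where $B=M_R+(d_2-d_1)(U-\Id)$ and $U$ is uniform averaging on $S$. Since $d_2-d_1\ge\Gamma|S|$, the matrix $B$ is a generator with positive off-diagonal entries. So the first factor is positive.

The second factor is the integral of $\cos(t+a)$ over $0\le a\le1$ against a positive weight. It is thus a positive multiple of $\cos(t+\phi_N)$, for some $\phi_N\in(0,1)$ independent of $t$ and $s$. Hence $\Phi_0$ holds at $(s,t)$ if and only if $\cos(t+\phi_N)>0$. Within $(2,8]$, this is the interval
\[
I_N=\big(\tfrac{3\pi}2-\phi_N,\ \tfrac{5\pi}2-\phi_N\big),
\]
whose length is exactly $\pi$.

\emph{The outer formula.} Let $\dta''_\mach[\Phi_0]$ start at time $0$. Up to time $8$, it regards an instruction label as admissible only if its instruction is $J$, the clock exceeds $2$, and $\Phi_0$ holds. It reads the reversal of $W_\mach$ during $(8,9]$, and decides at the first tick after time $9$. For size $N$ it computes the score of Definition \ref{def:score} with $\tau=8$ and $I=I_N$.

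In $\pop'$ we have $\Delta=1-\lambda\sin^2t$, so $I_N$ is one full period. Thus \eqref{eq:periods} holds with $\pi/N$ in place of $1/N$. This multiplies \eqref{eq:group} by $\pi^{3j}$. The proof of Theorem \ref{th:main} then shows that the expected score is positive exactly when $\mach$ halts and $N\ge N_n$.

For the fluid agent, the truth of $\Phi_0$ is a deterministic function of state and time. Admissibility is still determined by the trajectory with the signs of the conversions erased. So the proof of Proposition \ref{prop:fluid} gives expected score zero, and the fluid verdict is false.
\end{proof}

\end{document}
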